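# A short proof of the convergence theorems for Hilbertian varying coefficient models

Claude

*Autonomous unpublished manuscript*

Lee, Park, Hong and Kim (2022) studied smooth backfitting for varying coefficient models with responses in a separable Hilbert space. They showed that the backfitting equation has a unique solution, that its iteration converges geometrically, and that the component estimators attain univariate rates. We give short proofs under their design, moment, smoothness and bandwidth conditions. One diagonalization of a real integral operator handles all Hilbert spaces at once. One resolvent identity then yields the pointwise, $L_2$ and uniform rates together. Three points in the original statements must be made precise: the representation on which the empirical projections act, the smoothness of the diagonal design matrices, and the normalization in one unidentified configuration. Under further regularity conditions we also obtain asymptotic normality, with an amended bias and covariance.

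**Keywords and phrases:** Hilbertian response, Varying coefficient model, Smooth backfitting, Spectral gap, Resolvent identity.

## 1. INTRODUCTION

Structured regression models allow a function of many predictors to be estimated as accurately as a function of one. Smooth backfitting achieves this with kernel methods. Mammen et al. (1999) introduced it for additive models, Lee et al. (2012a,b) carried it over to varying coefficient models, and Jeon and Park (2020) treated additive models with Hilbertian responses. Lee et al. (2022), henceforth LPHK, combined the last two settings. We take their main result to be the existence, geometric convergence and error rates stated in their Theorems 1 and 2.

The proof of their Theorem 1 rests on results of Xu and Zikatanov (2002) and Blot and Cieutat (2016), and on uniform consistency of bivariate kernel estimators. It treats finite-dimensional responses through a closedness criterion of Bickel et al. (1993), and infinite-dimensional ones by adapting a separate argument of Jeon and Park (2020). The proof of their Theorem 2 expands the biases to second order and removes the boundary terms. It then constructs a second decomposition of the remainder and reconciles the two decompositions. The closest simplification known to us is that of Hiabu et al. (2022), for local linear additive regression with real responses. It obtains closedness and contraction by two inductions over subspaces.

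In this paper we use two observations instead. First, the population operator has a real kernel, so one real eigenbasis diagonalizes it for every response space. Second, the inverse of the empirical operator differs from the identity by a map that is bounded from $L_1$ to $L_\infty$. A boundary bias of size $h$ on a strip of width $h$ has $L_1$ norm $h^2$, so it need not be identified or removed. All the rates are then inherited from an ordinary kernel average. The outside results needed for the two theorems are the spectral theory of compact operators and Bernstein's inequality.

The individual tools are classical. Compactness in additive regression appears in Breiman and Friedman (1985), and the comparison of empirical with population projections is due to Mammen et al. (1999). The telescoping argument is standard for products of projections; see Halperin (1962). Mammen and Yu (2009) treated smooth backfitting as an integral equation of the second kind, and identification through a product measure comes from Lee et al. (2012b). The real nature of the operators was used for computation by Jeon and Park (2020) and LPHK, and for metric-space responses by Choi et al. (2026).

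Section 2 recalls the method and Section 3 states the theorems. Remarks 1–3 explain the three clarifications, and Remark 4 explains how our limit theorem differs from Theorem 3 of LPHK. Appendix A contains the proofs.

## 2. METHODOLOGY

### 2.1 Terminology

Let $\mathbb H$ be a real separable Hilbert space, with its operations written in the usual way. Integrals are Bochner integrals. We write $|\cdot|$ for the norm of $\mathbb H^k$ and for the Frobenius norm of a real matrix. For maps on $[0,1]$, $\|\cdot\|_q$ is the Lebesgue $L_q$ norm and $(\cdot,\cdot)$ is the $L_2$ inner product. The letters $c,C$ denote positive constants that do not depend on $n$.

### 2.2 The model

We observe i.i.d. copies $(\mathbf X_i,Y_i)$, $1\le i\le n$, of $(\mathbf X,Y)\in\mathbb R^d\times\mathbb H$. The predictors $X_1,\dots,X_{d_0}$ are continuous with support $[0,1]$. For $j\le d_0$, fix a nonempty set $I_j\subset\{1,\dots,d\}\setminus\{j\}$ and put $Z_j=(X_k:k\in I_j)$ and $z_j=(x_k:k\in I_j)$.

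A *tuple* $g=(g_1,\dots,g_{d_0})$ consists of square integrable maps $g_j=(g_{jk}:k\in I_j):[0,1]\to\mathbb H^{|I_j|}$. We regard it as one stacked map on $[0,1]$. A *real tuple* has $\mathbb R$ in place of $\mathbb H$. Put
$$S_jg(\mathbf x)=z_j^\top g_j(x_j),\qquad S=S_1+\dots+S_{d_0}.$$
The model is $Y=m(\mathbf X)+\varepsilon$, where $m=Sf$ and $\mathrm E(\varepsilon\mid\mathbf X)=0$. It determines $f$ only modulo $N=\{t:St(\mathbf X)=0\text{ a.s.}\}$. Let $N_0$ be the set of constant tuples in $N$.

Given weight functions $w_j$, the normalized tuple $\Lambda g$ is obtained by subtracting from $g_{jk}$ its $w_j$-weighted least squares line if $k\le d_0$, and its $w_j$-weighted mean if $k>d_0$. This is the normalization (2.13) of LPHK.

**Remark 1.** One configuration needs an amendment. Suppose that $X_k\equiv a$, $k\in I_j$ and $j\in I_l$ for some $l$. Then $t_{jk}(x)=x$, $t_{lj}\equiv-a$ defines an element of $N$, so the centered $f_{jk}$ is not determined by $m$. For such $(j,k)$ we let $\Lambda$ subtract the least squares line.

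### 2.3 Estimation of the model

Let $K$ be a symmetric Lipschitz density that is positive on $(-1,1)$ and zero elsewhere. Put $K_h=h^{-1}K(\cdot/h)$. For bandwidths $h_j\le1/2$ and $x,v\in[0,1]$, define
$$K_j(x,v)=K_{h_j}(x-v)\Big/\int_0^1K_{h_j}(u-v)\,du .$$
The denominator lies in $[1/2,1]$ and equals one for $v\in[h_j,1-h_j]$. Hence $K_j(x,v)=K_{h_j}(x-v)$ whenever $x\in J_j:=[2h_j,1-2h_j]$.

Let $\kappa_i$ be the real tuple with components $\kappa_{ij}(x)=Z_{ij}K_j(x,X_{ij})$. Put
$$\hat b=\frac1n\sum_i\kappa_iY_i,\qquad \hat M_{jj}(x)=\frac1n\sum_i\kappa_{ij}(x)Z_{ij}^\top,\qquad \hat M_{jl}(x,u)=\frac1n\sum_i\kappa_{ij}(x)\kappa_{il}(u)^\top\quad(j\ne l).$$
Let $\hat D(x)$ be block diagonal with blocks $\hat M_{jj}(x)$. Let $\hat M(x,u)$ have off-diagonal blocks $\hat M_{jl}(x,u)$ and zero diagonal blocks. The operator $\hat Ag=\hat Dg+\int\hat M(\cdot,u)g(u)\,du$ is self-adjoint, and
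$$(g,\hat Ag)=\frac1n\sum_i\int_{[0,1]^{d_0}}\Big|\sum_jZ_{ij}^\top g_j(x_j)\Big|^2\prod_lK_l(x_l,X_{il})\,dx_1\cdots dx_{d_0}.\tag{2.1}$$
The smooth backfitting estimator is a solution of
$$\hat A\hat f=\hat b,\qquad\text{that is,}\qquad(I+\hat B)\hat f=\hat\nu,\tag{2.2}$$
where $\hat\nu=\hat D^{-1}\hat b$ and $\hat B$ has kernel $\hat B(x,u)=\hat D(x)^{-1}\hat M(x,u)$. This is the system (2.12) of LPHK. The componentwise backfitting algorithm replaces $g_j$ by $(\hat\nu-\hat Bg)_j$ for $j=1,\dots,d_0$ in turn.

## 3. THEORY

We keep the labels of the conditions in LPHK but state only what we use. Apart from (A7) and (A9′), discussed in Remarks 3 and 4, our conditions follow from theirs.

### 3.1 Projections in the model space

Let $p_j$ and $p_{jl}$ be the densities of $X_j$ and $(X_j,X_l)$. Put
$$M_{jj}(x)=\mathrm E(Z_jZ_j^\top\mid X_j=x)p_j(x),\qquad M_{jl}(x,u)=\mathrm E(Z_jZ_l^\top\mid X_j=x,X_l=u)p_{jl}(x,u).$$
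Define $D$, $M$ and $B$ from these as in Section 2.3.

**(A1)** $D(x)\succeq cI$ on $[0,1]$.

**(A2)** The density of $(X_1,\dots,X_{d_0})$ is bounded, and $D$ and $M$ are continuous.

Give $\mathscr M=\operatorname{range}S$ the norm $\|\mu\|_X^2=\mathrm E|\mu(\mathbf X)|^2$. For tuples put $\|g\|_D^2=(g,Dg)=\sum_j\|S_jg\|_X^2$. This norm is equivalent to $\|\cdot\|_2$, and orthogonality of tuples refers to it. Direct computation gives
$$\langle Sg,S\tilde g\rangle_X=(g,D(I+B)\tilde g).\tag{3.1}$$
Let $\Pi$ be the orthogonal projection onto $N$. Let $R\mu\in N^\perp$ be the tuple of least norm with $SR\mu=\mu$. Define
$$\pi_j=S_j(I+B)R,\qquad\hat\pi_j=S_j(I+\hat B)R.$$
By (3.1), $\pi_j$ is the orthogonal projection of $\mathscr M$ onto $\operatorname{range}S_j$. Put
$$\hat T=(I-\hat\pi_{d_0})\cdots(I-\hat\pi_1),\qquad\hat m_\oplus=\sum_j(I-\hat\pi_{d_0})\cdots(I-\hat\pi_{j+1})S_j\hat\nu .$$
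The backfitting equation and iteration, (3.8) and (3.9) in LPHK, are
$$\hat m=\hat m_\oplus+\hat T\hat m,\qquad\hat m^{[r]}=\hat m_\oplus+\hat T\hat m^{[r-1]}.\tag{3.2}$$

**Remark 2.** LPHK write $\hat\pi_j(Sg)=S_j(I+\hat B)g$ without specifying the representation $g$. Whenever this is unambiguous it agrees with our definition, and (3.2) describes the componentwise algorithm. This is so if $N=N_0$, since $\hat AN_0=\{0\}$ almost surely by (2.1).

In general a choice is needed. For $Z_1=X_2$ and $Z_2=X_1$, the tuple $t(x)=(x,-x)$ has $St=0$ but $(t,\hat At)>0$. The proof in LPHK uses a representation with norm at most $C\|\mu\|_X$. Our proof works for every bounded linear choice of representation.

### 3.2 Existence and geometric convergence

**(A3)** $\mathrm E(|Z_j|^4\mid X_j)$ and $\mathrm E(|Z_j|^2|Z_l|^2\mid X_j,X_l)$, $j\ne l$, are bounded.

**(A4)** $h_j\to0$, $nh_j/\log n\to\infty$, and $nh_jh_l\to\infty$ for $j\ne l$.

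**Theorem 1.** *Assume (A1)–(A4). There is a constant $\gamma\in(0,1)$, independent of $n$ and $\mathbb H$, for which the following holds with probability tending to one. The equation in (3.2) has a unique solution $\hat m\in\mathscr M$, and for all $\hat m^{[0]}\in\mathscr M$ and $r\ge1$,*
$$\|\hat m^{[r]}-\hat m\|_X\le\frac{\gamma^r}{1-\gamma}\big(\|\hat m_\oplus\|_X+\|\hat m^{[0]}\|_X\big).$$

### 3.3 Rates of convergence

**(A0)** $\mathbf X$ is bounded, and its law has the same null sets as the product of its marginals. Each $w_j$ is bounded away from zero and infinity on $[0,1]$.

**(A5)** $\mathrm E|\varepsilon|^\alpha<\infty$ for some $\alpha>5/2$, and each $\mathrm E(|\varepsilon|^2\mid X_j)$, $j\le d_0$, is bounded.

**(A6)** $f$ is twice continuously differentiable.

**(A7)** $D$ is Lipschitz.

**(A8)** $n^{1/5}h_j\to c_j\in(0,\infty)$.

**Theorem 2.** *Assume (A0)–(A3) and (A5)–(A8). With probability tending to one, (2.2) has a solution $\hat f$, unique modulo $N_0$. For each $j$, the error $\Delta=\Lambda\hat f-\Lambda f$ satisfies:*

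*(i) $\Delta_j(x)=O_p(n^{-2/5})$ for $x\in J_j$, and $\Delta_j(x)=O_p(n^{-1/5})$ for $x\in J_j^c=[0,1]\setminus J_j$;*

*(ii) $\int_{J_j}|\Delta_j|^2p_j=O_p(n^{-4/5})$ and $\int_{J_j^c}|\Delta_j|^2p_j=O_p(n^{-3/5})$;*

*(iii) $\sup_{J_j}|\Delta_j|=O_p(n^{-2/5}\sqrt{\log n})$ and $\sup_{J_j^c}|\Delta_j|=O_p(n^{-1/5})$.*

Predictors may enter both linear and nonlinear parts. We do not assume $\Lambda f=f$, so the parametric part of the model needs no preliminary estimator.

**Remark 3.** Condition (A7) of LPHK lists only the off-diagonal blocks as continuously differentiable, but their expansion (A.5) also differentiates $M_{jj}$. We need no smoothness of the off-diagonal blocks beyond (A2). Some smoothness of $M_{jj}$ is indispensable, as the example at the end of Section A.2 shows.

### 3.4 Asymptotic distributions

Let $\Gamma_j(x)$ be $p_j(x)$ times the covariance operator of $Z_j\varepsilon$ given $X_j=x$.

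**(A9′)** $D$ and $M$ are continuously differentiable, each $\mathrm E(|\varepsilon|^\alpha\mid X_j)$, $j\le d_0$, is bounded, and each $\Gamma_j$ is continuous in trace norm.

With $\mu_2=\int u^2K(u)\,du$, define
$$\tilde\beta_j=\mu_2M_{jj}^{-1}\Big\{c_j^2M_{jj}'f_j'+\sum_{l\ne j}c_l^2\int\partial_uM_{jl}(\cdot,u)f_l'(u)\,du\Big\},\qquad\bar f_j=\frac{\int K_j(\cdot,v)f_j(v)\,dv}{\int K_j(\cdot,v)\,dv}.$$
Section A.3 shows that the representation $f$ of $m$ can be chosen so that $(I+B)\beta=\tilde\beta$ has a solution. Every representation qualifies if $N=N_0$. For such $f$ and $\beta$, put $\theta_n=\beta+n^{2/5}(\bar f-f)$. On $(0,1)$ this converges pointwise to $\theta$, where $\theta_j=\beta_j+\mu_2c_j^2f_j''/2$.

**Theorem 3.** *Assume (A9′) and the conditions of Theorem 2, and choose $f,\beta$ as above. Fix $\mathbf x$ with $x_j\in(0,1)$ for $j\le d_0$ and $x_k$ in the support of $X_k$ for $k>d_0$. Let $G_j$ be independent centered Gaussian elements with covariance operators $c_j^{-1}(\int K^2)(M_{jj}^{-1}\Gamma_jM_{jj}^{-1})(x_j)$. Then*
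$$\big(n^{2/5}\Delta_j(x_j)-(\Lambda\theta_n)_j(x_j)\big)_{j\le d_0}\xrightarrow{d}(G_j)_{j\le d_0},\qquad n^{2/5}(S\hat f-m)(\mathbf x)\xrightarrow{d}\sum_jz_j^\top\{\theta_j(x_j)+G_j\}.$$

**Remark 4.** This amends Theorem 3 of LPHK, whose printed form we do not claim. The covariance has the sandwich form of Lee et al. (2012b). It reduces to that of LPHK when $\operatorname{Cov}(\varepsilon\mid X_j,Z_j)$ depends only on $X_j$, but not in general. For example, take independent predictors, scalar $Z_1$ and $\varepsilon=Z_1\varepsilon_0$, with $\varepsilon_0$ an independent standard normal variable. The two variances then differ by the factor $\mathrm EZ_1^4/(\mathrm EZ_1^2)^2$.

We also assume trace-norm continuity, to obtain tightness, and leave the bias of $S\hat f$ unnormalized. We center at $\Lambda\theta_n$ rather than $\Lambda\theta$ because the boundary strips can contribute to the integrals defining $\Lambda$.

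## 4. A CONCLUDING REMARK

Theorems 2 and 3 concern the exact solution of (2.2) for arbitrary index sets $I_j$. When $N\ne N_0$, Theorem 1 concerns the recursion (3.2) as defined in Section 3.1, which may differ from the componentwise algorithm. We make no claim about the speed of the latter in that case. The distinction does not arise under (A0)–(A2) if no predictor enters both a linear and a nonlinear part, since Lemma A.3 then gives $N=N_0$.

## APPENDIX A. PROOF OF THEOREMS

We use Bernstein's inequality in the following form, a consequence of Theorem 3.4 of Pinelis (1994). If $U_i$ are independent centered elements of a separable Hilbert space with $|U_i|\le b$ and $\mathrm E|U_i|^2\le v$, then
$$P\Big(\Big|\frac1n\sum_{i=1}^nU_i\Big|\ge s\Big)\le2\exp\Big(-\frac{ns^2}{2v+2bs/3}\Big).\tag{A.1}$$

### A.1 Proof of Theorem 1

We need one population lemma and one sampling lemma.

**Lemma A.1.** *Under (A1) and (A2) there is $\lambda\in(0,1]$, independent of $\mathbb H$, such that $\|R\mu\|_D^2\le\|\mu\|_X^2/\lambda$ and $\|(I+B+\Pi)^{-1}\|\le1/\lambda$. Moreover, $N=\{\sum_{a\le q}\phi_av_a:v_a\in\mathbb H\}$ for finitely many orthonormal real tuples $\phi_1,\dots,\phi_q$.*

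**Lemma A.2.** *Under (A1)–(A4), $\mathrm E|\hat D(x)-D(x)|^2$ and $\mathrm E|\hat M(x,u)-M(x,u)|^2$ are uniformly bounded and tend to zero for $0<x,u<1$. With probability tending to one, for all $x,u$,*
$$\hat D(x)\succeq cI,\qquad|(\hat B-B)(x,u)|\le C\{|(\hat D-D)(x)|+|(\hat M-M)(x,u)|\}.\tag{A.2}$$
*Consequently $\|\hat B-B\|=o_p(1)$ in operator norm.*

*Proof of Lemma A.1.* On real tuples, $B$ is self-adjoint by (3.1) and compact because its kernel is bounded. So $I+B$ has an orthonormal eigenbasis $(\phi_a)$ with eigenvalues $\lambda_a\ge0$ tending to one. Only finitely many vanish, say the first $q$, and $\lambda=\inf_{a>q}\lambda_a$ lies in $(0,1]$.

Take coordinates in an orthonormal basis of $\mathbb H$ and expand each coordinate of a tuple $g$ in the $\phi_a$. This gives $v_a\in\mathbb H$ with
$$g=\sum_a\phi_av_a,\qquad\|g\|_D^2=\sum_a|v_a|^2,\qquad\|Sg\|_X^2=\sum_a\lambda_a|v_a|^2 .$$
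The operator $I+B+\Pi$ multiplies $v_a$ by $1$ for $a\le q$ and by $\lambda_a$ for $a>q$. All the assertions follow. □

*Proof of Lemma A.2.* The means of $\hat D$ and $\hat M$ are kernel averages of the continuous functions $D$ and $M$. They are therefore bounded and converge at interior points. By (A2) and (A3), the entries have variances at most $C/(nh_j)$ and $C/(nh_jh_l)$, respectively. This proves the first assertion.

By (A1)–(A3), for a large fixed $L$,
$$p_j(x)\,\mathrm E\big(Z_jZ_j^\top1_{\{|Z_j|\le L\}}\mid X_j=x\big)\succeq M_{jj}(x)-CL^{-2}I\succeq cI .$$
Partition $[0,1]$ into intervals $Q$ with lengths in $[h_j/4,h_j/2]$. For $x\in Q$,
$$\hat M_{jj}(x)\succeq\Big(\min_{|u|\le1/2}K(u)\Big)\frac1{nh_j}\sum_iZ_{ij}Z_{ij}^\top1_{\{|Z_{ij}|\le L,\ X_{ij}\in Q\}}.$$
The right side has mean $\succeq c'I$ for some $c'>0$. By (A.1), the probability that it deviates from its mean by $c'/2$ for some $Q$ is at most $Ch_j^{-1}e^{-cnh_j}\to0$. This proves the first part of (A.2).

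The second part follows from the kernel identity $\hat B-B=\hat D^{-1}\{(\hat M-M)-(\hat D-D)B\}$. Finally, the Cauchy–Schwarz inequality gives $\|\hat B-B\|^2\le C\iint|(\hat B-B)(x,u)|^2\,dx\,du$ for every $\mathbb H$. This is $o_p(1)$ by (A.2), dominated convergence and Markov's inequality. □

*Proof of Theorem 1.* Since $S$ and $R$ are bounded, $\mathscr M$ is isomorphic to $N^\perp$ and hence complete. Let $T=(I-\pi_{d_0})\cdots(I-\pi_1)$. For $\mu\in\mathscr M$, put $\mu^0=\mu$ and $\mu^j=(I-\pi_j)\mu^{j-1}$. By Pythagoras' theorem,
$$\delta^2:=\|\mu\|_X^2-\|T\mu\|_X^2=\sum_j\|\mu^{j-1}-\mu^j\|_X^2,$$
so $\|\mu-\mu^j\|_X\le\sqrt{d_0}\,\delta$ for each $j$. As $\mu^j$ is orthogonal to $\operatorname{range}S_j$,
$$\|\mu\|_X^2=\sum_j\langle\mu-\mu^j,S_jR\mu\rangle_X\le d_0\delta\|R\mu\|_D\le d_0\delta\lambda^{-1/2}\|\mu\|_X .$$
Thus $\|T\|^2\le1-\lambda/d_0^2$.

By the two lemmas, $\hat\pi_j-\pi_j=S_j(\hat B-B)R$ has norm $o_p(1)$. Hence $\|\hat T\|\le\gamma:=1-\lambda/(4d_0^2)$ with probability tending to one. Then $\hat m=\sum_{s\ge0}\hat T^s\hat m_\oplus$ is the unique solution, and $\hat m^{[r]}-\hat m=\hat T^r(\hat m^{[0]}-\hat m)$ gives the bound. □

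### A.2 Proof of Theorem 2

Assume the conditions of Theorem 2 and put $h=n^{-1/5}$. Note that (A8) implies (A4).

Call a random tuple *good* if it obeys the bounds (i)–(iii), with the weight $p_j$ omitted. A good tuple has $L_1$ norm $O_p(h^2)$ and $L_2$ norm $O_p(h^{3/2})$. Call a linear map $L$ *dominated* if, with probability tending to one,
$$|(Lg)_j(x)|\le C\{|g_j(x)|+\|g\|_1\}\quad\text{for all continuous }g\text{ and all }j,x.$$
Dominated maps preserve goodness. Both $\Lambda$ and $\hat D^{-1}$ are dominated.

**Lemma A.3.** *Every $t\in N$ is affine and satisfies $\Lambda t=0$.*

**Lemma A.4.** *Let $\hat F=\hat B+\Pi$. With probability tending to one, $W=(I+\hat F)^{-1}$ exists and $\|Wg-g\|_\infty\le C\|g\|_1$ for all $g$. In particular, $W$ is dominated.*

**Lemma A.5.** *The residual $\hat b-\hat Af$ is good. So is $\hat A\phi_a$ for each $a\le q$.*

*Proof of Lemma A.3.* It suffices to treat real $t$. By (A0), $St=0$ almost everywhere for the product of the marginals. The vector $z_j$ does not contain $x_j$, and $\sum_{l\ne j}S_lt$ is affine in $x_j$. By Fubini's theorem, $z_j^\top t_j(\cdot)$ is affine for almost every value $z_j$ of $Z_j$. These values span $\mathbb R^{|I_j|}$ by (A1), so $t_j$ is affine.

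Now $St$ is a polynomial of degree at most one in each variable, and it vanishes on the product of the supports. After substituting the values of any constant predictors, all its coefficients are zero. Consider $(j,k)$ for which $\Lambda$ subtracts only a mean, so that $k>d_0$.

If $X_k$ is nonconstant, the slope $t_{jk}'$ is the coefficient of $x_jx_k$. If $X_k\equiv a$, then $j$ lies in no $I_l$ by Remark 1. Also, by (A1), $a\ne0$ and $Z_j$ has no other constant entry. Then $at_{jk}'$ is the coefficient of $x_j$. In both cases $t_{jk}$ is constant, so $\Lambda t=0$. □

*Proof of Lemma A.4.* By Lemmas A.1 and A.2, $W$ exists and has $L_2$ operator norm at most $C$, with probability tending to one.

Cover $[0,1]^2$ by a grid of $O(h^{-2})$ squares of side $h$. The number of points $(X_{ij},X_{il})$ in a square has mean and variance at most $Cnh^2$. By Chebyshev's inequality, all these counts are at most $(C+1)nh^2$, except with probability $O(1/(nh^4))=o(1)$. Since $\mathbf X$ is bounded, $\hat M$ is then bounded by a constant, and by (A.2) so is the kernel of $\hat B$. The kernel $\sum_{a\le q}\phi_a(x)\phi_a(u)^\top D(u)$ of $\Pi$ is also bounded.

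Thus $\|\hat Fg\|_\infty\le C\|g\|_1$. The lemma follows from the resolvent identity
$$W-I=-\hat F+\hat FW\hat F.\qquad\square$$

The kernels above are continuous. We may therefore use continuous versions of $\hat f$ and of all tuples below, so that identities hold at every point.

*Proof of Lemma A.5.* For any fixed tuple $g$, the residual $\rho=\hat b-\hat Ag$ is the i.i.d. average
$$\rho_j(x)=\frac1n\sum_i\kappa_{ij}(x)\Big[\varepsilon_i+Z_{ij}^\top\{f_j(X_{ij})-g_j(x)\}+\sum_{l\ne j}Z_{il}^\top r_l(X_{il})\Big],\tag{A.3}$$
where $r_l(y)=\int K_l(u,y)\{f_l(y)-g_l(u)\}\,du$. Its mean is
$$\mathrm E\rho_j(x)=\int K_j(x,v)\Big[M_{jj}(v)\{f_j(v)-g_j(x)\}+\sum_{l\ne j}\int M_{jl}(v,y)r_l(y)\,dy\Big]dv.\tag{A.4}$$

Take $g=f$. Then $r_l=O(h)$ everywhere, and $r_l=O(h^2)$ on $[h_l,1-h_l]$ by symmetry of $K$. So $\|r_l\|_1=O(h^2)$. The first term of (A.4) is $O(h)$ everywhere. On $J_j$ it is $O(h^2)$, as we see by replacing $M_{jj}(v)$ with $M_{jj}(x)$ and using (A7) and symmetry.

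Hence $\mathrm E\rho_j$ is uniformly $O(h^2)$ on $J_j$ and $O(h)$ elsewhere. Also $\mathrm E|\rho_j(x)-\mathrm E\rho_j(x)|^2\le C/(nh)=Ch^4$. This proves (i) and (ii).

For (iii), replace $\varepsilon_i$ by $\varepsilon_i1_{\{|\varepsilon_i|\le\tau\}}$ with $\tau=n^{1/\alpha}$. This alters the sample with probability at most $nP(|\varepsilon|^\alpha>n)\to0$. It alters the mean by at most $Ch^{-1}\tau^{1-\alpha}=C\tau h^4=o(h^2)$.

The summands in (A.3) are now bounded by $C\tau/h$, have second moments at most $C/h$, and are Lipschitz in $x$ with constant $C\tau/h^2\le Cn$. Take $s=ah^2\sqrt{\log n}$. Since $\alpha>5/2$, we have $s\tau\to0$, so the bound in (A.1) is eventually at most $2n^{-ca^2}$. For large $a$, a union bound over a grid of mesh $n^{-2}$ gives $\|\rho-\mathrm E\rho\|_\infty=O_p(h^2\sqrt{\log n})$. This proves (iii).

The assertion about $\hat A\phi_a$ is the special case $\mathbb H=\mathbb R$, $Y=0$, $f=-\phi_a$. □

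*Proof of Theorem 2.* We work on the events of Lemmas A.2 and A.4. On real tuples, $\hat A=\hat D(I+\hat B)$ is self-adjoint for $(\cdot,\cdot)$, and $\hat B$ is compact. If $\hat Ag=0$, then (2.1) gives $(\kappa_i,g)=0$ for every $i$. By the Fredholm alternative, $\kappa_i=\hat A\psi_i$ for some real tuples $\psi_i$. Then $n^{-1}\sum_i\psi_iY_i$ solves (2.2).

Let $\hat f$ be any solution, let $g$ be a continuous tuple, and put $\rho=\hat b-\hat Ag$. Write $\hat f-g=t+e$ with $t\in N$ and $e\in N^\perp$. Since $\Pi e=0$, we have $\hat D(I+\hat F)e=\hat Ae=\rho-\hat At$. Therefore
$$\hat f-g-t=e=W\hat D^{-1}(\rho-\hat At).\tag{A.5}$$
For $g=f$ this gives
$$\Delta=\Lambda W\hat D^{-1}(\rho-\hat At).$$
The three maps are dominated and $\rho$ is good. If $N=N_0$, then $\hat At=0$ and the rates are proved.

In general, subtract an element of $N_0$ from $\hat f$ so that $t\perp N_0$. This changes none of $\hat A\hat f$, $\Lambda\hat f$ and $S\hat f$. By Lemma A.5, it suffices to show $\|t\|_2=O_p(1)$.

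Under the product density in (2.1) the $x_j$ are independent. Each has variance at least $ch^2$, because its density is at most $C/h$. Bounding second moments below by variances, we get
$$(t,\hat At)\ge ch^2\sum_j\frac1n\sum_i|Z_{ij}^\top t_j'|^2\ge ch^2|t'|^2\ge ch^2\|t\|_2^2 .$$
The second inequality uses $n^{-1}\sum_iZ_{ij}Z_{ij}^\top=\int\hat M_{jj}\succeq cI$. The third holds in each coordinate of $\mathbb H$, since $t\mapsto t'$ is injective on the finite-dimensional space of real tuples in $N\cap N_0^\perp$.

On the other hand, Lemma A.5 gives $\|\hat At\|_2\le O_p(h^{3/2})\|t\|_2$. With $\eta=\sum_{a\le q}|\int\phi_a^\top\rho|$, it follows from (A.5) that
$$(t,\hat At)=(t,\rho)-(\hat At,e)\le C\eta\|t\|_2+O_p(h^{3/2})\|\rho\|_2\|t\|_2+O_p(h^3)\|t\|_2^2 .$$
Comparing the two bounds yields
$$\|t\|_2\le O_p(h^{-2})\big(\eta+h^{3/2}\|\rho\|_2\big).\tag{A.6}$$
For $g=f$ this is $O_p(1)$, because $\eta\le C\|\rho\|_1$ and $\rho$ is good.

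Finally, if $g$ is another solution, then $\rho=0$, and (A.6) and (A.5) give $t=e=0$. This proves uniqueness modulo $N_0$. □

*Example for Remark 3.* Take $d_0=2$ and four independent predictors. Let $Z_1=X_3$ and $Z_2=X_4$ be symmetric random signs, let $X_2$ be uniform, and let $p_1(x)=1+\operatorname{sgn}(x-\frac12)|x-\frac12|^{1/2}$. Put $Y=X_3(X_1-\frac12)$ and $w_j\equiv1$.

Then $M_{12}=0$ is smooth and $N=\{0\}$. By (A.4), $\mathrm E\rho_1(\frac12)=h_1^{3/2}\int|u|^{3/2}K(u)\,du$, while $\|\mathrm E\rho\|_1=O(h^2)$ because $p_1$ is bounded and monotone. Neither Lemma A.4 nor the variance bound uses (A7). Hence $\Delta_1(\frac12)=\rho_1(\frac12)/\hat M_{11}(\frac12)+O_p(h^2)$, which has exact order $n^{-3/10}$.

### A.3 Proof of Theorem 3

We first justify the choice of $f$. For real $s\in N$, differentiating $Ds+\int M(\cdot,u)s(u)\,du=0$ and substituting gives
$$\int s^\top D\tilde\beta=-\mu_2\sum_lc_l^2\int(s_l')^\top M_{ll}f_l' .$$
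Choose $f$ in its class modulo $N$ to minimize $\sum_lc_l^2\int\langle f_l',M_{ll}f_l'\rangle$. This is possible because $\{t':t\in N\}$ is closed. The right side then vanishes for all $s$. Thus $\Pi\tilde\beta=0$, and $\beta=(I+B+\Pi)^{-1}\tilde\beta$ is a solution. Every solution is continuous, since $\beta=\tilde\beta-B\beta$.

We apply (A.5) with $g=\bar f+h^2\beta=f+h^2\theta_n$. For a continuously differentiable matrix function $Q$, the definition of $\bar f_l$ gives
$$\int K_l(u,y)Q(y)\{f_l(y)-\bar f_l(u)\}\,dy=\int K_l(u,y)\{Q(y)-Q(u)\}\{f_l(y)-\bar f_l(u)\}\,dy .$$
After division by $h^2$, this is uniformly bounded and tends to $\mu_2c_l^2Q'(u)f_l'(u)$ for $0<u<1$. Use this in (A.4) with $Q=M_{jj}$ and, uniformly in $v$, with $Q=M_{jl}(v,\cdot)$. It shows that $h^{-2}\mathrm E\rho$ is bounded and tends to $D\{\tilde\beta-(I+B)\beta\}=0$ on $(0,1)$.

Put $\xi=n^{-1}\sum_i\kappa_i\varepsilon_i$ and $\sigma=D^{-1}\xi$. The terms other than $\varepsilon_i$ in the brackets of (A.3) are $O(h)$, so $(\rho-\xi)(x)$ has variance $O(h^6)$. Hence $\rho-\xi=o_p(h^2)$ in $L_2$ and at each interior point. Computing variances also gives
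$$\mathrm E|\xi(x)|^2\le Ch^4,\qquad\mathrm E\Big|\int Q\xi\Big|^2\le C\|Q\|_\infty^2h^5\tag{A.7}$$
for bounded nonrandom matrix functions $Q$. So $\eta=o_p(h^2)$ and $\|\rho\|_2=O_p(h^2)$, and (A.6) gives $\|t\|_2=o_p(1)$.

Call a tuple *negligible* if it is $o_p(h^2)$ in $L_1$ and at each interior point. Dominated maps preserve this property, and $\rho-\xi-\hat At$ has it. By (A.5),
$$e-\sigma=W\hat D^{-1}\{\rho-\xi-\hat At+(D-\hat D)\sigma\}-W\{(\hat B-B)\sigma+(B+\Pi)\sigma\}.$$
The tuples $(D-\hat D)\sigma$ and $(\hat B-B)\sigma$ are negligible by Lemma A.2 and the Cauchy–Schwarz inequality. The tuples $(B+\Pi)\sigma$ and $\Lambda\sigma-\sigma$ are negligible by (A.7). Thus $\hat f-f-t-h^2\theta_n-\sigma$ is negligible. Since $\Lambda t=0$ and $St(\mathbf x)=0$, it remains to find the limit law of $(h^{-2}\xi_j(x_j))_j$.

This vector is a sum of independent centered terms. Its $j$th covariance block is $h\int K_j(x_j,v)^2\Gamma_j(v)\,dv$, which tends to $c_j^{-1}(\int K^2)\Gamma_j(x_j)$ in trace norm. This gives tightness. By Hölder's inequality, the cross-covariances are bounded by
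$$Ch^{-1}\,\mathrm E\big(|\varepsilon|^21_{\{|X_j-x_j|\le h_j,\ |X_l-x_l|\le h_l\}}\big)\le Ch^{-1}h^{2/\alpha}h^{2(1-2/\alpha)}\to0 .$$
The $\alpha$th absolute moments of the terms sum to $O(h^{2\alpha-4})=o(1)$. Lyapunov's theorem, applied to each linear functional, identifies the Gaussian limit. Multiplying by $M_{jj}(x_j)^{-1}$ completes the proof. □
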